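\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\alg}{\textsc{Screen-PSGD}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}

\title{Sparse Models for Non-Convex Decentralized Learning\\ with Communication Logarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding an $\ell_1$ penalty to a decentralized learning problem is meant to make communication cheaper. Yet the existing guarantees for non-convex losses, including that of \textsc{Malcom-PSGD}, need a number of bits at least linear in the model dimension $d$. We show that a penalty of weight $\mu$ replaces $d$ by $s=\min\{d,G^2/\mu^2\}$, where $G$ measures the size of the gradients. For $K$-smooth losses with initial gap $\Delta$, our proximal stochastic gradient method reaches an $\epsilon$-stationary point with linear speedup in the number of nodes $n$. Its number of rounds and its number of bits both grow only logarithmically with $d$. When $s$ is large and $\epsilon$ is small, each link carries on average
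\[
\mathcal O\Big(\frac{sK\Delta}{\epsilon^2}\Big(1+\frac{\epsilon}{G}\log\frac{2d}{s}\Big)\log n\Big)
\]
bits. We prove a lower bound for arbitrary randomized protocols that matches both terms up to the factor $\log n$. For two nodes, this determines the bit complexity in that regime up to an absolute constant.
\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes train a common model from private data by exchanging messages with their neighbors. For large models, these messages are the main cost. Campbell, Liu, Woldemariam and Scaglione \cite{malcom} proposed to reduce it by combining quantization with an $\ell_1$ penalty. Their main theorem concerns the resulting algorithm, \textsc{Malcom-PSGD}. It bounds the average squared projected gradient after $R$ rounds by an expression with leading term of order
\begin{equation}\label{eq:old}
\sqrt{\frac{K\Delta\,\tau\,\big(\sigma^2+\mu^2d+G\sqrt{G^2+\sigma^2+\mu^2d}\big)}{nR\,(1-|\lambda_2|)^2}} .
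\end{equation}
Here $\sigma^2$ is the gradient variance, $1-|\lambda_2|$ is the spectral gap of the network, and $\tau=1+d/L^2$ for a quantizer with $L$ levels. This bound is polynomial in $d$, and it becomes worse as the penalty $\mu$ grows.

\textbf{Related Work.} Most analyses treat the compressor as a black box satisfying $\E\|Q(p)-p\|^2\le(1-1/\tau)\|p\|^2$. For smooth non-convex losses, this line includes \textsc{Choco-SGD} \cite{choco}, BEER \cite{beer} and MoTEF \cite{motef}. For composite objectives, CDProxSGT \cite{cdprox} needs $\mathcal O(\epsilon^{-4})$ rounds without bounded gradients, but its bound has no linear speedup. Linear speedup is known without compression \cite{proxgt,dasa}. More recent work treats federated composite problems \cite{fedcef} and general non-smooth losses \cite{zxl}. The round bounds for contractive compressors contain a term of order at least $\tau K\Delta/\epsilon^2$, which is unavoidable in the black-box model \cite{huang}. A compressor using $b$ bits has $\tau=\Omega(d/b)$ \cite{uncertainty}. These bounds therefore amount to at least order $dK\Delta/\epsilon^2$ bits per link.

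Communication sublinear in $d$ is known for convex problems. Acharya et al.\ \cite{acharya} obtain logarithmic dependence on $d$ for convex learning over an $\ell_1$ ball with identically distributed data. Grishchenko et al.\ \cite{grish} use an $\ell_1$ penalty to obtain sparse messages once the optimal support is identified, assuming strong convexity and non-degeneracy. Ivkin et al.\ \cite{ivkin} locate large gradient coordinates with a sketch and then request their values, a pattern that we also use. Unconditional lower bounds are known for convex minimization \cite{korhonen}, discrete local search \cite{bdn} and potential games \cite{br}.

\textbf{The Gap.} To our knowledge, no earlier result shows that an $\ell_1$ penalty lowers the worst-case communication of non-convex learning, or determines how large the saving can be.

\textbf{Our Contributions.} We introduce \alg{} and settle both points.
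\begin{itemize}[leftmargin=*,nosep]
\item We replace \eqref{eq:old} by $\sqrt{K\Delta\sigma^2/(nR)}$, under weaker assumptions on the losses and for links of any capacity. The remaining terms depend on $d$ only through $s\le G^2/\mu^2$ and a logarithm (Theorem \ref{th:conv}).
\item We bound the number of bits without any distributional model for the messages. In the main regime an iteration costs on average $\mathcal O\big(s(1+\frac\epsilon G\log\frac{2d}s)\log n\big)$ bits per link. Thus even the $\log(d/s)$ cost of naming a coordinate is discounted by $\epsilon/G$ (Theorem \ref{th:bits}).
\item We show that both terms of this cost are necessary for every randomized protocol, even with unlimited local computation (Theorem \ref{th:lower}).
\end{itemize}

\section{Learning with an $\ell_1$ Penalty}
Node $i$ holds a possibly non-convex loss $F_i:\R^d\to\R$. As in \cite{malcom}, the nodes start at the origin and minimize
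\[
\F(x)=F(x)+\mu\|x\|_1,\qquad F=\frac1n\sum_{i=1}^nF_i .
\]
Write $\F^*=\inf\F$ and $\partial\F(x)=\nabla F(x)+\mu\partial\|x\|_1$. Let $\soft_a$ be coordinatewise soft-thresholding at level $a$. The projected gradient is
\[
g_\eta(x)=\eta^{-1}\big(x-\soft_{\eta\mu}(x-\eta\nabla F(x))\big).
\]
For $\phi\in\mu\partial\|x\|_1$ we have $x=\soft_{\eta\mu}(x+\eta\phi)$. Since soft-thresholding is non-expansive,
\begin{equation}\label{eq:measure}
\|g_\eta(x)\|\le\dist(0,\partial\F(x))\qquad\text{for all }\eta>0 .
\end{equation}
Our upper bound uses the larger of these two measures, and our lower bound uses the smaller.

\textbf{Network Model.} The $n\ge2$ nodes form a known, connected, undirected graph of diameter $D$ and share a random string. In one round, each node may draw one stochastic gradient and send at most $b$ bits to each neighbor. The value $b=\infty$ allows messages of any finite length.

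\textbf{Notation.} Logarithms are in base $2$, and $C$ is an absolute constant that may change from line to line. We write $\lfloor a\rceil$ for a nearest integer to $a$, and $v_S$ for $v$ with the entries outside $S$ set to zero. For a tuple $u=(u_1,\dots,u_n)$ of vectors, define
\[
\bar u=\frac1n\sum_iu_i,\qquad \|u\|_*^2=\|\bar u\|^2+\frac1{n^2}\sum_i\|u_i\|^2 .
\]
This norm comes from an inner product, and $\|u\|_*^2\le\frac2n\sum_i\|u_i\|^2$.

\section{Proposed Decentralized Algorithm}
A proximal step leaves a zero coordinate at zero unless the gradient there exceeds $\mu$ in magnitude. A gradient of norm $G$ has at most $G^2/\mu^2$ such coordinates. The difficulty is that these coordinates change over time, and no single node knows them. \alg{} (Algorithm \ref{alg}) maintains a common working set $S_t$ intended to contain them, and transmits gradient values only on $S_t$. It has four components.

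\textbf{Aggregation.} All communication consists of exact integer sums over a fixed breadth-first spanning tree. Hence all nodes hold the same model at all times.

\begin{lemma}\label{lem:sum}
Suppose node $i$ holds $q_i\in\mathbb Z^m$, with $m$ known to all nodes. Call $\ell=\sum_{j=1}^m\log(2+\sum_i|q_{ij}|)$ the \emph{load} of the sum. All nodes can learn $\sum_iq_i$ in $C(D+\ell/b)$ rounds, with at most $C\ell$ bits on each link.
\end{lemma}

\textbf{Screening.} Large coordinates of an average are found by a norm estimate \cite{ams} followed by a count sketch \cite{ccf}. We need the following finite-precision version.

\begin{lemma}\label{lem:screen}
Let node $i$ hold $u_i\in\R^d$, and let $\theta>0$ and $0<\delta\le1/2$. There is a procedure $\textsc{Screen}(u,\theta,\delta)$, consisting of two integer sums, that gives all nodes a set $\Lambda\subseteq[d]$ with these properties.
\begin{enumerate}[label=(\roman*),nosep]
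\item If $|\bar u_j|>\theta$, then $\Pr(j\notin\Lambda)\le\delta$.
\item $\E|\Lambda|\le9\|\bar u\|^2/\theta^2+\delta d$.
\item The expected load is at most $C\log(2n)\log(1/\delta)\,(1+\|u\|_*^2/\theta^2)$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix \ref{app:prim}.

\textbf{Dyadic Schedule.} Screening the full gradient at every iteration would be wasteful, because the gradient moves slowly. We divide time into epochs of length $P=2^J$ and screen the full gradient only at the start of an epoch. At other times we screen one gradient difference, following the dyadic pattern used in continual counting \cite{dnpr}. The \emph{level} of $t$ is $\ell(t)=J$ if $P$ divides $t$. Otherwise $\ell(t)$ is the exponent of the largest power of two dividing $t$. Level $\ell$ uses the threshold
\begin{equation}\label{eq:theta}
\theta_\ell=\frac\mu7\,2^{-(J-\ell)/4},\qquad\text{so that}\qquad\sum_{\ell=0}^J\theta_\ell\le\mu .
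\end{equation}

\textbf{Residual Quantization.} On the working set, each node rounds its gradient to a grid of width $\gamma$. As in \cite{choco,malcom}, it sends only the change from the previous iteration.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x^{(0)}=v^{(-1)}=y_i^{(-1)}=0$.
\For{$t=0,\dots,T-1$, at every node $i$,}
\State $z_i^{(t)}=$ average of $B$ stochastic gradients of $F_i$ at $x^{(t)}$
\State $u_i^{(t)}=z_i^{(t)}$ if $\ell(t)=J$, and $u_i^{(t)}=z_i^{(t)}-z_i^{(t-2^{\ell(t)})}$ otherwise
\State $\Lambda_t=\textsc{Screen}(u^{(t)},\theta_{\ell(t)},\delta)$ \Comment{Fresh shared randomness}
\State $S_t=\supp(x^{(t)})\cup\bigcup_{k=P\lfloor t/P\rfloor}^{t}\Lambda_k$
\State $y_i^{(t)}=\lfloor z_i^{(t)}/\gamma\rceil_{S_t}$ and $q_i^{(t)}=(y_i^{(t)}-y_i^{(t-1)})_{S_t}$
\State $v^{(t)}=v^{(t-1)}_{S_t}+\frac\gamma n\sum_{i'}q_{i'}^{(t)}$ \Comment{Lemma \ref{lem:sum} with $m=|S_t|$}
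\State $x^{(t+1)}=\soft_{\mu/K}(x^{(t)}-v^{(t)}/K)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\begin{assumption}\label{as}
The following hold with known constants $K,\Delta,G>0$ and $\sigma\ge0$.
\begin{enumerate}[label=\roman*.,nosep]
\item Each $\nabla F_i$ is $K$-Lipschitz, and $\F(0)-\F^*\le\Delta$.
\item Given the past, the stochastic gradients are independent and unbiased. Those of node $i$ have variance at most $\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2=\sigma^2$.
\item $G^2\ge K\Delta$, and $\frac1n\sum_i\|\nabla F_i(x)\|^2\le G^2+2K(\F(x)-\F^*)$ for all $x$.
\end{enumerate}
\end{assumption}
If the gradients are bounded by $G_0$, as assumed in \cite{malcom}, then (iii) holds with $G^2=\max\{G_0^2,K\Delta\}$. It also holds for all non-negative smooth losses, however heterogeneous. Indeed $\|\nabla F_i\|^2\le2KF_i$ for such losses, so one may take $\Delta=F(0)$ and $G^2=2KF(0)$.

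Define the \emph{effective dimension}
\[
s=\min\{d,\;G^2/\mu^2\}.
\]
Given $T$, let $\nu=\sqrt{K\Delta/T}$, let $P$ be the largest power of two not exceeding $\min\{T,G/\nu\}$, and set
\begin{equation}\label{eq:param}
B=\max\Big\{1,\Big\lceil\frac{\sigma^2}{n\nu^2}\Big\rceil\Big\},\qquad
\delta=\frac{s}{2d}\Big(\frac\nu G\Big)^3,\qquad
\gamma=\frac{\nu}{\sqrt{C_1s}} .
\end{equation}
Here $C_1$ is an absolute constant fixed in the proof. If $s=d$ we skip screening: we take $\Lambda_t=[d]$ when $P$ divides $t$, and $\Lambda_t=\emptyset$ otherwise.

\begin{theorem}\label{th:conv}
Let Assumption \ref{as} hold and let $0<\epsilon\le\sqrt{K\Delta}$. For an absolute constant $C_2$, \alg{} with $T=\lceil C_2K\Delta/\epsilon^2\rceil$ satisfies
\[
\frac1T\sum_{t=1}^T\E\,\dist\big(0,\partial\F(x^{(t)})\big)^2\le\epsilon^2 .
\]
Its expected number of rounds is
\begin{equation}\label{eq:rounds}
R\le C\Big(\frac{K\Delta\sigma^2}{n\epsilon^4}+\frac{K\Delta D}{\epsilon^2}+\frac{\mathcal B}{b}\Big),
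\end{equation}
where, with $\mathcal L=\log\frac{2dG}{s\epsilon}$,
\begin{equation}\label{eq:B}
\mathcal B=\log(2n)\Big[\frac{sK\Delta}{\epsilon^2}+\Big(\frac{sK\Delta}{G\epsilon}+s+\frac{K\Delta}{\epsilon^2}\Big)\mathcal L\Big].
\end{equation}
For $b=\infty$, the bound on the number of rounds holds with probability one.
\end{theorem}
The proof is in Appendix \ref{app:upper}. To compare with \eqref{eq:old}, let $b'=b/\log(2n)$ and $\epsilon\le K\Delta/G$. Solving \eqref{eq:rounds} for the accuracy gives
\begin{equation}\label{eq:rate}
\epsilon^2\le C\left[\sqrt{\frac{K\Delta\sigma^2}{nR}}+\frac{K\Delta}{R}\Big(D+\frac{s+\mathcal L}{b'}\Big)+\Big(\frac{K\Delta\,s\,\mathcal L}{G\,b'R}\Big)^2\right].
\end{equation}
By \eqref{eq:measure}, the same bound holds for the projected gradient.

\textbf{Remark.} The leading term of \eqref{eq:rate} does not involve $d$, $\mu$, $G$, the quantizer or the network. The first two terms of \eqref{eq:rounds} have the form of the lower bounds for smooth problems with uncompressed messages \cite{arjevani,lu}. Also, $D=\mathcal O(\log(2n)/\sqrt{1-|\lambda_2|})$ for any symmetric mixing matrix on the graph, because a Chebyshev polynomial of that degree in the matrix has no zero entry.

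\textbf{Remark.} We have $s<d$ exactly when $\mu^2d>G^2$. In this range a larger penalty increases \eqref{eq:old}, whereas it decreases $s$. With all other parameters fixed, \eqref{eq:rounds} grows as $\log d$, even if links carry one bit per round.

\section{Communication Bit Analysis}
\textbf{Achievable Cost.} Define
\[
\mathcal B^*=\frac{sK\Delta}{\epsilon^2}+\frac{sK\Delta}{G\epsilon}\log\frac{2d}{s}.
\]
The first term pays for the values of about $s$ coordinates at every iteration. The second pays for the names of about $s$ coordinates once every $G/\epsilon$ iterations.

\begin{theorem}\label{th:bits}
In the setting of Theorem \ref{th:conv}, the expected total number of bits on each link is at most $C\mathcal B$. If $\epsilon\le K\Delta/G$ and $s\ge G/\epsilon$, it is at most $C\mathcal B^*\log(2n)$.
\end{theorem}
The proof is in Appendix \ref{app:upper}. The bound does not depend on $\sigma$ or on the topology. For non-negative losses with $\Delta=F(0)$ and $\mu^2d>2K\Delta$, we have
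\[
\mathcal B^*=\Theta\Big(\frac{(K\Delta)^2}{\mu^2\epsilon^2}+\frac{(K\Delta)^{3/2}}{\mu^2\epsilon}\log\frac{\mu^2d}{K\Delta}\Big).
\]

\textbf{Necessary Cost.} Divide the nodes into two groups, each of size at least $n/3$. Let each group know its own losses completely and compute for free. An algorithm is then a two-party protocol with shared randomness, in the usual sense of communication complexity. In particular, silence carries no information. We count the bits exchanged between the groups.

\begin{theorem}\label{th:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Suppose that $G^2\ge K\Delta$,
\begin{equation}\label{eq:regime}
\epsilon\le c_1\frac{K\Delta}{G}\qquad\text{and}\qquad s\ge\frac{K\Delta}{\epsilon^2}\log(2+s\log d).
\end{equation}
Consider all instances with $K$-smooth losses, $\F(0)-\F^*\le\Delta$ and $\|\nabla F_i\|\le G$ everywhere. Suppose that on each of them a designated node outputs $\hat x$ with $\E\|g_{1/K}(\hat x)\|^2\le\epsilon^2$. Then on some instance the protocol exchanges at least $c_2\mathcal B^*$ bits in expectation.
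\end{theorem}
The proof is in Appendix \ref{app:lower}. Condition \eqref{eq:regime} implies both conditions of Theorem \ref{th:bits}. Thus, under \eqref{eq:regime}, the bit complexity for two nodes is $\Theta(\mathcal B^*)$. On a path with $n$ nodes, the middle link must carry $\Omega(\mathcal B^*)$ bits. One round on that link can be simulated with $\mathcal O(b)$ bits, so the last term of \eqref{eq:rounds} is also necessary up to the factor $\log(2n)$.

\section{Conclusion}
An $\ell_1$ penalty reduces the dimension that matters for communication from $d$ to $\min\{d,G^2/\mu^2\}$, without convexity and while keeping linear speedup. Unlike \textsc{Malcom-PSGD}, our method uses a spanning tree, shared randomness and mini-batches that grow with the accuracy. Every sample is counted in \eqref{eq:rounds}. We have not evaluated the method numerically. We leave open whether the factor $\log n$ is needed, and we prove the lower bound only in the range \eqref{eq:regime}.

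\begin{thebibliography}{99}\small
\bibitem{malcom} A. Campbell, H. Liu, L. Woldemariam, A. Scaglione. Compressed and sparse models for non-convex decentralized learning. arXiv:2311.05760.
\bibitem{choco} A. Koloskova, T. Lin, S. Stich, M. Jaggi. Decentralized deep learning with arbitrary communication compression. ICLR, 2020.
\bibitem{beer} H. Zhao, B. Li, Z. Li, P. Richt\'arik, Y. Chi. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. NeurIPS, 2022.
\bibitem{motef} R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. ICLR, 2025.
\bibitem{cdprox} Y. Yan, J. Chen, P.-Y. Chen, X. Cui, S. Lu, Y. Xu. Compressed decentralized proximal stochastic gradient method for nonconvex composite problems with heterogeneous data. arXiv:2302.14252.
\bibitem{proxgt} R. Xin, S. Das, U. Khan, S. Kar. A stochastic proximal gradient framework for decentralized non-convex composite optimization. arXiv:2110.01594.
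\bibitem{dasa} T. Xiao, X. Chen, K. Balasubramanian, S. Ghadimi. A one-sample decentralized proximal algorithm for non-convex stochastic composite optimization. arXiv:2302.09766.
\bibitem{fedcef} P. Qiu, C. Ouyang, Y. Xiong, K. You, W. Liu, Y. Shi. Compressed proximal federated learning for non-convex composite optimization on heterogeneous data. arXiv:2603.07654.
\bibitem{zxl} S. Zhang, N. Xiao, X. Liu. Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization. arXiv:2607.01755.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
\bibitem{uncertainty} M. Safaryan, E. Shulgin, P. Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. Information and Inference, 2022.
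\bibitem{acharya} J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259.
\bibitem{grish} D. Grishchenko, F. Iutzeler, J. Malick, M.-R. Amini. Distributed learning with sparse communications by identification. arXiv:1812.03871.
\bibitem{ivkin} N. Ivkin, D. Rothchild, E. Ullah, V. Braverman, I. Stoica, R. Arora. Communication-efficient distributed SGD with sketching. NeurIPS, 2019.
\bibitem{korhonen} D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{bdn} Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.
\bibitem{br} Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.
\bibitem{ams} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC, 1996.
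\bibitem{ccf} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
\bibitem{lu} Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
\bibitem{ks} B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
\bibitem{razborov} A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
\bibitem{rw} R. Raz, A. Wigderson. Monotone circuits for matching require linear depth. J. ACM, 1992.
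\end{thebibliography}

\appendix
\section{Appendix}
We repeatedly use the elementary inequalities
\begin{equation}\label{eq:elem}
|\lfloor a\rceil|\le4a^2\quad(a\in\R),\qquad \log(2+x)\le\log(2+a)+2x/a\quad(x\ge0,\ a>0).
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:sum} and \ref{lem:screen}}\label{app:prim}
\begin{proof}[Proof of Lemma \ref{lem:sum}]
Positive and negative parts can be summed separately, so assume $q_{ij}\ge0$. Write each integer in binary, least significant digit first. Pair each digit with a flag saying whether more digits follow. Each node adds its own integers to those of its children and streams the results to its parent.

The $k$-th pair of the $j$-th partial sum depends only on the first $k$ pairs of the $j$-th summands. No partial sum is longer than the corresponding total. So each link carries $\mathcal O(\ell)$ pairs.

For the running time, give the $k$-th pair of the $j$-th integer the position that it has in the root's stream. Group the rounds into slots of two, so that a slot carries $b$ pairs. By induction on $h+p$, a node of height $h$ has sent all its pairs of position at most $pb$ by the end of slot $h+p$. The root therefore has the totals after $\mathcal O(D+\ell/b)$ rounds. It streams them down the tree within the same bounds.
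\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
To \emph{measure} a common vector $a$, the nodes sum the integers $\lfloor3\langle a,u_i\rangle/\theta\rceil$. This gives $\langle a,\bar u\rangle$ with error at most $\theta/6$. By \eqref{eq:elem}, the load of one measurement is at most
\begin{equation}\label{eq:one}
\log(2+n^2)+\frac{72}{n^2\theta^2}\sum_i\langle a,u_i\rangle^2 .
\end{equation}
Let $r$ be the smallest odd integer with $2e^{-r/288}\le\delta$.

\emph{First sum.} Measure $r$ independent uniform sign vectors $a_l$, obtaining values $\hat y_l$. Put
\[
\rho^2=\frac{96}r\sum_l\hat y_l^2+3\theta^2 .
\]
Then $\E\rho^2\le C(\|\bar u\|^2+\theta^2)$ and $\rho^2\ge\frac{48}r\sum_l\langle a_l,\bar u\rangle^2$. Since $\E\langle a_l,\bar u\rangle^4\le3\|\bar u\|^4$, the Paley--Zygmund inequality gives $\Pr(\langle a_l,\bar u\rangle^2\ge\|\bar u\|^2/2)\ge1/12$. By Hoeffding's inequality, at least $r/24$ of these events occur, except with probability $e^{-r/288}$. In that case $\rho\ge\|\bar u\|$.

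\emph{Second sum.} Let $w=\lceil144\rho^2/\theta^2\rceil$, and do the following $r$ times independently. Assign each coordinate an independent uniform bucket in $[w]$ and an independent sign, and measure the signed indicator vector of each bucket. Estimate $\bar u_j$ by the sign of $j$ times the measurement of its bucket. Let $\hat u_j$ be the median of the $r$ estimates, and return $\Lambda=\{j:|\hat u_j|>2\theta/3\}$.

Suppose $\rho\ge\|\bar u\|$. Before rounding, each estimate is unbiased with variance at most $\|\bar u\|^2/w\le\theta^2/144$. By Chebyshev's inequality, the rounded estimate is within $\theta/3$ of $\bar u_j$ with probability at least $3/4$. Hence, unconditionally,
\[
\Pr(|\hat u_j-\bar u_j|>\theta/3)\le e^{-r/288}+e^{-r/8}\le\delta .
\]
This proves (i). It also proves (ii), since an accurately estimated $j\in\Lambda$ has $|\bar u_j|>\theta/3$. Finally, there are $r(1+w)$ measurements, and the sum of $\langle a,u_i\rangle^2$ over them has expectation $2r\|u_i\|^2$. Summing \eqref{eq:one} gives (iii).
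\end{proof}

\subsection{Proofs of Theorems \ref{th:conv} and \ref{th:bits}}\label{app:upper}
Sums over $t$ run from $0$ to $T-1$ unless stated otherwise, and $S_{-1}=\emptyset$. By induction $v^{(t)}=\gamma\bar y^{(t)}$. Both $x^{(t)}$ and $v^{(t)}$ are supported in $S_t$, hence so is $x^{(t+1)}$. It follows that
\begin{equation}\label{eq:new}
S_t\setminus S_{t-1}\subseteq\Lambda_t .
\end{equation}
Define
\[
p^{(t)}=K(x^{(t)}-x^{(t+1)}),\qquad e^{(t)}=\big(v^{(t)}-\nabla F(x^{(t)})\big)_{S_t},\qquad \xi_i^{(t)}=z_i^{(t)}-\nabla F_i(x^{(t)}).
\]
The choice of $B$ gives $\E\|\bar\xi^{(t)}\|^2\le\nu^2$ and $\E\|\xi^{(t)}\|_*^2\le2\nu^2$. Rounding changes each entry by at most $\gamma/2$, so
\begin{equation}\label{eq:err}
\E\|e^{(t)}\|^2\le2\nu^2+\tfrac12\gamma^2\,\E|S_t| .
\end{equation}
In particular, the number
\[
\lambda=1+\frac1{K\Delta}\sum_t\E\|e^{(t)}\|^2
\]
is finite. The error depends on the size of the working set, which in turn depends on the error. The next lemma resolves this dependence.

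\begin{lemma}\label{lem:mom}
For a suitable absolute constant $C_1$ in \eqref{eq:param}, we have $\lambda\le6$ and
\begin{gather}
\sum_t\E\|p^{(t)}\|^2\le4\lambda K\Delta,\qquad \E\|z^{(t)}\|_*^2\le8\lambda G^2,\qquad \sum_{t\ge1}\E\|z^{(t)}-z^{(t-1)}\|_*^2\le36\lambda K\Delta,\label{eq:m1}\\
\sum_{t:\,\ell(t)=\ell}\E\|u^{(t)}\|_*^2\le36\lambda\,2^{\ell-J}G^2T/P\qquad(0\le\ell\le J),\label{eq:m2}\\
\sum_t\E|\Lambda_t|\le C\lambda sT/P,\qquad\sum_t\E|S_t|\le C_1\lambda sT.\label{eq:m3}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Descent.} The optimality condition of the proximal step is
\begin{equation}\label{eq:opt}
p^{(t)}-v^{(t)}\in\mu\,\partial\|x^{(t+1)}\|_1 .
\end{equation}
Combine it with smoothness, and use that $p^{(t)}$ is supported in $S_t$:
\[
K\big(\F(x^{(t+1)})-\F(x^{(t)})\big)\le\langle e^{(t)},p^{(t)}\rangle-\tfrac12\|p^{(t)}\|^2\le\|e^{(t)}\|^2-\tfrac14\|p^{(t)}\|^2 .
\]
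This holds whether or not the screening succeeded. Summing gives the first bound in \eqref{eq:m1}, and also $K\,\E(\F(x^{(t)})-\F^*)\le\lambda K\Delta$. Assumption \ref{as}(iii) then yields
\begin{equation}\label{eq:grad}
\frac1n\sum_i\E\|\nabla F_i(x^{(t)})\|^2\le3\lambda G^2 .
\end{equation}
Hence $\E\|z^{(t)}\|_*^2\le6\lambda G^2+2\nu^2\le8\lambda G^2$. Smoothness gives
\[
\E\|z^{(t)}-z^{(t-1)}\|_*^2\le3\big(2\E\|p^{(t-1)}\|^2+4\nu^2\big).
\]
Since $T\nu^2=K\Delta$, this completes \eqref{eq:m1}.

\emph{Levels.} For $\ell<J$, each $u^{(t)}$ of level $\ell$ is a sum of $2^\ell$ consecutive increments of $z$. Different times of the same level use disjoint increments. By Cauchy--Schwarz, the left side of \eqref{eq:m2} is at most $2^\ell\cdot36\lambda K\Delta$. This suffices, because $P\le G/\nu$ implies $PK\Delta\le G^2T/P$. Level $J$ occurs at most $2T/P$ times, and each occurrence contributes at most $8\lambda G^2$.

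\emph{Set sizes.} If $s=d$, then \eqref{eq:m3} is immediate. Otherwise $s=G^2/\mu^2$, and \eqref{eq:theta} and \eqref{eq:m2} give
\begin{equation}\label{eq:U}
\sum_t\frac{\E\|u^{(t)}\|_*^2}{\theta_{\ell(t)}^2}\le C\lambda\frac{sT}P\sum_{\ell=0}^J2^{-(J-\ell)/2}\le C\lambda\frac{sT}P .
\end{equation}
Since $\delta d\le s/P$, Lemma \ref{lem:screen}(ii) gives the first bound in \eqref{eq:m3}.

By \eqref{eq:opt}, the entries of $p^{(t)}-v^{(t)}$ on $\supp(x^{(t+1)})$ equal $\pm\mu$. Therefore
\[
\mu^2|\supp(x^{(t+1)})|\le3\big(\|p^{(t)}\|^2+\|e^{(t)}\|^2+\|\nabla F(x^{(t)})\|^2\big).
\]
With \eqref{eq:m1} and \eqref{eq:grad}, this gives $\sum_t\E|\supp(x^{(t)})|\le C\lambda sT$. Each $\Lambda_k$ appears in the definition of at most $P$ working sets. The second bound in \eqref{eq:m3} follows, with an absolute constant that does not depend on $\gamma$. We take this constant as $C_1$.

\emph{Conclusion.} By \eqref{eq:err}, \eqref{eq:m3} and $\gamma^2=\nu^2/(C_1s)$, we have $\lambda\le3+\lambda/2$. Thus $\lambda\le6$.
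\end{proof}

\begin{proof}[Proof of the accuracy bound in Theorem \ref{th:conv}]
Let $m^{(t)}=\soft_\mu(\bar z^{(t)})_{[d]\setminus S_t}$ be the part of the step missed by the working set. We first show that
\begin{equation}\label{eq:miss}
\sum_t\E\|m^{(t)}\|^2\le36\lambda K\Delta .
\end{equation}
If $s=d$, then $m^{(t)}=0$. Otherwise define
\[
r^{(k)}_j=|\bar u^{(k)}_j|\cdot\mathbf 1\big\{|\bar u_j^{(k)}|>\theta_{\ell(k)},\ j\notin\Lambda_k\big\}.
\]
The screening at time $k$ uses randomness independent of $u^{(k)}$. So Lemma \ref{lem:screen}(i) gives $\E\|r^{(k)}\|^2\le\delta\,\E\|\bar u^{(k)}\|^2$.

Starting from $t$, apply $k\mapsto k-2^{\ell(k)}$ until a multiple of $P$ is reached. Let $I_t$ be the set of times visited, including both ends. These times lie in the epoch of $t$ and have distinct levels. Moreover $\bar z^{(t)}=\sum_{k\in I_t}\bar u^{(k)}$. If $j\notin S_t$, then $j\notin\Lambda_k$ for all $k\in I_t$, and \eqref{eq:theta} gives $|\bar z_j^{(t)}|\le\mu+\sum_{k\in I_t}r_j^{(k)}$. Hence
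\[
\|m^{(t)}\|^2\le(J+1)\sum_{k\in I_t}\|r^{(k)}\|^2 .
\]
Each $k$ belongs to at most $P$ sets $I_t$. By \eqref{eq:m2}, the left side of \eqref{eq:miss} is therefore at most $72\lambda(J+1)\delta G^2T$. Now $J+1\le P\le G/\nu$, so $(J+1)\delta G^2\le\nu^2/2$. This proves \eqref{eq:miss}.

Next choose an element of $\mu\partial\|x^{(t+1)}\|_1$ as follows. On $S_t$, use $p^{(t)}-v^{(t)}$. Outside $S_t$, where $x^{(t+1)}$ vanishes, use $m^{(t)}-\bar z^{(t)}$, whose entries there lie in $[-\mu,\mu]$. Adding $\nabla F(x^{(t+1)})$ shows that
\[
\nabla F(x^{(t+1)})-\nabla F(x^{(t)})+p^{(t)}-e^{(t)}-\bar\xi^{(t)}_{[d]\setminus S_t}+m^{(t)}\in\partial\F(x^{(t+1)}).
\]
This vector has norm at most $2\|p^{(t)}\|+\|e^{(t)}\|+\|\bar\xi^{(t)}\|+\|m^{(t)}\|$. By Lemma \ref{lem:mom} and \eqref{eq:miss}, the expected squared norms sum to at most $C_2K\Delta$ for an absolute constant $C_2$. Dividing by $T$ finishes the proof.
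\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bits} and of the round bound in Theorem \ref{th:conv}]
We bound the expected total load of all sums. Note that $\nu=\Theta(\epsilon)$, that $\log(1/\delta)\le C\mathcal L$, and that $T/P\le2+2K\Delta/(G\nu)$.

\emph{Screening.} By Lemma \ref{lem:screen}(iii) and \eqref{eq:U}, the expected load is at most $C\log(2n)\,\mathcal L\,(T+sT/P)$.

\emph{Coordinates in $S_t\cap S_{t-1}$.} Here $|q_{ij}^{(t)}|\le2+(z_{ij}^{(t)}-z_{ij}^{(t-1)})^2/\gamma^2$. Apply the second inequality of \eqref{eq:elem} with $a=n^2$. The load at time $t$ is at most
\[
C|S_t|\log(2n)+2\|z^{(t)}-z^{(t-1)}\|_*^2/\gamma^2 .
\]
By Lemma \ref{lem:mom}, the expected total is at most $CsT\log(2n)$.

\emph{Coordinates in $S_t\setminus S_{t-1}$.} Here $|q_{ij}^{(t)}|\le4(z_{ij}^{(t)})^2/\gamma^2$. Apply \eqref{eq:elem} with $a=n^2G^2/\nu^2$, and use \eqref{eq:new}. The load at time $t$ is at most
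\[
C|\Lambda_t|\log(2nG/\nu)+\frac{8\nu^2}{G^2\gamma^2}\|z^{(t)}\|_*^2 .
\]
The expected total is at most $C\log(2n)\,\mathcal L\,sT/P+CsT$.

The three totals sum to at most $C\mathcal B$, and Lemma \ref{lem:sum} gives the bit bound. There are at most $3T$ sums and $TB$ sampling rounds, so the same lemma gives \eqref{eq:rounds}. For $b=\infty$ the number of rounds is always at most $T(B+CD)$.

Finally, suppose $\epsilon\le K\Delta/G$ and $s\ge G/\epsilon$. Then $s$ and $K\Delta/\epsilon^2$ are both at most $sK\Delta/(G\epsilon)$. Also $\mathcal L\le\log(2d/s)+G/\epsilon$. Hence $\mathcal B\le4\mathcal B^*\log(2n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}
Symbols that denoted internal variables of the algorithm are reused here. Call the two groups Alice and Bob. They hold sets $A_t\subseteq[N]$ and $B_t\subseteq[N]$ respectively, for $t=1,\dots,M$, with $A_1=B_1=\{1\}$. Suppose each pair has exactly one common element. We build an objective whose approximate stationary points reveal all these elements.

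The objective has one register for each $t$ and a single workspace. Alice's loss draws the workspace toward an encoding of $A_t$, where $t$ is the first incorrect register. Bob's loss reads the workspace and draws that register toward the common element. The workspace is reused, so the regularizer is paid for only one encoding at a time. The stage-by-stage descent is in the spirit of the chain functions of \cite{carmon}. Embedding communication problems into potentials follows \cite{bdn,br}.

\subsubsection{The Hard Objective}
\textbf{Codes.} Let $q\ge16$ and $m\ge1$ be integers. A greedy choice gives at least $q^m/(2^mq^{m/2})\ge q^{m/4}$ words in $[q]^m$ with pairwise Hamming distance at least $m/2$. Replace each symbol by its indicator vector and divide by $\sqrt m$. The result is a family of non-negative unit vectors in $\R^{qm}$. Each has $m$ equal non-zero entries, and their pairwise distances are at least $1$.

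Let $k=\lceil\log N\rceil$, and take such vectors $p_1,\dots,p_N\in\R^{16k}$. Assuming $M2^N\le q^{m/4}$, also take such vectors $e(t,A)\in\R^{qm}$ for $2\le t\le M$ and $A\subseteq[N]$. Add the codeword $e(1,\{1\})=0$.

\textbf{Variables and Regularizer.} The variables are registers $y_t\in\R^{16k}$, flags $\beta_t\in\R$ and a workspace $w\in\R^{qm}$. Any further coordinates appear only in the regularizer. For a weight $\tilde\mu\ge0$ and a set $I$ of coordinates, let
\[
h(x)=\tilde\mu\|x\|_1-\tilde\mu\sum_{j\in I}x_j .
\]
This function is separable, convex and non-negative. A coordinate in $I$ contributes zero when it is non-negative. Let $h_w$ be the part of $h$ that depends on $w$. We use two variants.
\begin{itemize}[leftmargin=*,nosep]
\item \emph{Dense:} $I$ consists of the coordinates of $y,\beta,w$, and $\hat e(t,A)=e(t,A)$.
\item \emph{Sparse:} $I$ consists of the coordinates of $y,\beta$, and $\hat e(t,A)=(1+\tilde\mu\sqrt m)\,e(t,A)$. Here we require $\tilde\mu\sqrt m\le1$.
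\end{itemize}
In both variants $\prox_{h_w}(\hat e(t,A))=e(t,A)$ and $\|\hat e(t,A)\|\le2$. The Moreau envelope $\env(z)=\min_w\{h_w(w)+\frac12\|w-z\|^2\}$ has the $1$-Lipschitz gradient $z-\prox_{h_w}(z)$, whose norm is at most $\|z\|$.

\textbf{Building Blocks.} Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, and let $\psi=1-\chi$. Fix a smooth non-decreasing $\omega$ with $\omega(a)=a$ for $a\le2/3$ and $\omega(a)=1$ for $a\ge2$. In any dimension, define
\[
\phi(v)=\psi(3\|v\|^2),\qquad W(v)=\omega(32\|v\|^2),\qquad
H(v)=\begin{cases}\frac12\|v\|^2,&\|v\|\le3,\\ 3\|v\|-\frac92,&\|v\|>3.\end{cases}
\]
Then $\phi=1$ for $\|v\|\le1/3$, and the support of $\phi$ lies in $\{\|v\|<1/2\}$. Also $W=1$ for $\|v\|\ge1/4$. Let $U(v)=H((\|v\|-1)_+)$. Both $H$ and $U$ are convex, $1$-smooth and $3$-Lipschitz.

\textbf{The Two Losses.} Let $0<\alpha\le1$. Let $\lambda\ge1$ and $0<\kappa\le1$ be absolute constants, fixed in Lemma \ref{lem:stat}. Alice defines
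\[
a_t(y_t)=\sum_{j\in A_t}\big(1-W(y_t-p_j)\big),\qquad V_t=1-\chi(\beta_t)\,a_t(y_t),\qquad\Sigma_t=\sum_{l\le t}V_l ,
\]
with $\Sigma_0=0$, and then
\[
z=\sum_{t=1}^M\big(\psi(\Sigma_{t-1})-\psi(\Sigma_t)\big)\hat e(t,A_t),\qquad
f_A=\alpha\sum_t\big(V_t+U(y_t)\big)+H(w-z)-\env(z).
\]
Bob defines $b_t(y_t)=\sum_{j\in B_t}\phi(y_t-p_j)$ and
\[
\Gamma=\sum_{(t,A,j):\,A\cap B_t=\{j\}}\phi\big(w-e(t,A)\big)\,\omega\Big(\frac{\|y_t-p_j\|^2}{16}\Big),\qquad
f_B=\alpha\lambda\sum_tH\big(\beta_t-b_t(y_t)\big)+\alpha\kappa\Gamma .
\]
In $\Gamma$, the pair $(t,A)$ ranges over the indices of the codewords. Within each of $a_t$, $b_t$ and $\Gamma$, the summands have disjoint supports. So these functions and $V_t$ take values in $[0,1]$. The weights in $z$ are non-negative and sum to at most one, so $\|z\|\le2$. Put $\Phi=f_A+f_B+h$.

\begin{lemma}\label{lem:reg}
The first and second derivatives of $z(y,\beta)$ have operator norm at most $C$. There is an absolute constant $C_0\ge1$ such that $3f_A$ and $3f_B$ are $C_0$-smooth, with gradients of norm at most $C_0(1+\alpha\sqrt M)$. Moreover $\Phi\ge0$ and $\Phi(0)\le2\alpha M$.
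\end{lemma}
\begin{proof}
The functions $\phi$, $W$ and $\omega(\|\cdot\|^2/16)$ have gradients and Hessians bounded independently of the dimension. By disjointness of supports, so do $a_t$, $b_t$, $V_t$ and $\Gamma$.

Differentiate along a unit direction with blocks $\xi_t$, one for each pair $(y_t,\beta_t)$. Since $V_t$ is non-negative with bounded Hessian, $|V_t'|\le C\sqrt{V_t}\,\|\xi_t\|$ and $|V_t''|\le C\|\xi_t\|^2$. Let $t^*$ be the last index with $\Sigma_{t^*-1}<2/3$. Then $\Sigma_{t^*}\le2$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:var}
\sum_{t\le t^*}\big(V_t+|V_t'|+|V_t''|\big)\le C .
\end{equation}
Let $\pi_t=\psi(\Sigma_{t-1})-\psi(\Sigma_t)$. For $t>t^*$ we have $\pi_t'=\pi_t''=0$. The first two derivatives of $\psi(\Sigma_t)$ are fixed smooth functions of the triple $(\Sigma_t,\Sigma_t',\Sigma_t'')$. For $t\le t^*$ this triple lies in a fixed ball, by \eqref{eq:var}. Consecutive triples differ by $(V_t,V_t',V_t'')$. Hence $|\pi_t'|+|\pi_t''|\le C(V_t+|V_t'|+|V_t''|)$, and summing gives $\|z'\|+\|z''\|\le C$.

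It follows that $H(w-z)-\env(z)$ has a bounded Lipschitz gradient, as does $\Gamma$. The remaining terms of $f_A$ and $f_B$ are sums over $M$ disjoint blocks. In each block the gradient and its Lipschitz constant are $\mathcal O(\alpha)$. This gives $C_0$.

For fixed $z$, let $w^*=\prox_{h_w}(z)$. Since $\|w^*-z\|\le2$, the convex function
\begin{equation}\label{eq:wfun}
w\mapsto H(w-z)+h_w(w)
\end{equation}
agrees with $\frac12\|w-z\|^2+h_w(w)$ on the unit ball around $w^*$. So it is minimized at $w^*$, with value $\env(z)$. This shows $\Phi\ge0$. At the origin, $a_t=b_t=0$, $V_t=1$ and $z=0$. Thus $\Phi(0)\le\alpha M+\alpha\kappa\le2\alpha M$.
\end{proof}

\begin{lemma}\label{lem:stat}
There are absolute constants $\lambda$, $\kappa$ and $0<c_0\le1/3$ with the following property. If $A_t\cap B_t=\{j_t\}$ for all $t$ and $\dist(0,\partial\Phi(x))\le c_0\alpha$, then $\|y_t-p_{j_t}\|<1/6$ for all $t$.
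\end{lemma}
\begin{proof}
Take $\zeta\in\partial\Phi(x)$ with $\|\zeta\|\le c_0\alpha$. The constants $C$ in this proof do not depend on $\lambda$, $\kappa$ or $c_0$. We choose $\lambda$ large, $\kappa$ small, and then $c_0$ small relative to $\kappa$.

\emph{Step 1: the workspace.} The vector $\zeta_w-\alpha\kappa\nabla_w\Gamma$ is a subgradient of \eqref{eq:wfun}. Its norm is at most $C\alpha(c_0+\kappa)$, which we may assume is below $1/3$. The function \eqref{eq:wfun} is convex, and it is $1$-strongly convex on the unit ball around its minimizer $w^*$. So each of its subgradients at $w$ has norm at least $\min\{1,\|w-w^*\|\}$. Therefore
\begin{equation}\label{eq:w}
\|w-w^*\|\le C\alpha(c_0+\kappa)<1/3 .
\end{equation}
In particular $\|w-z\|<3$. The gradient of $H(w-z)-\env(z)$ with respect to $(y,\beta)$ is thus
\begin{equation}\label{eq:back}
(Dz)^\top(w^*-w),\qquad\text{of norm at most }C\alpha(c_0+\kappa),
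\end{equation}
where $Dz$ is the Jacobian of $z$.

\emph{Step 2: the flags.} As a function of $\beta_t$, $h$ is minimized at $b_t(y_t)\ge0$. So its subgradient never has the sign opposite to $\beta_t-b_t(y_t)$. The term $\alpha V_t$ and \eqref{eq:back} contribute at most $C\alpha$ to $\zeta_{\beta_t}$. Hence
\begin{equation}\label{eq:flag}
\alpha\lambda\,|H'(\beta_t-b_t(y_t))|\le|\zeta_{\beta_t}|+C\alpha .
\end{equation}
For large $\lambda$, this forces $|\beta_t-b_t(y_t)|<1/3$ for every $t$.

On the open set where these inequalities hold, we claim that $V_t=W(v_t)$, where $v_t=y_t-p_{j_t}$. If $a_t(y_t)=0$, both sides equal $1$. Otherwise $y_t$ is within $1/4$ of some $p_j$ with $j\in A_t$. Then $b_t(y_t)=\mathbf 1\{j\in B_t\}$, so $\chi(\beta_t)=\mathbf 1\{j=j_t\}$, and the claim follows.

Thus $V_t$ and $z$ are locally independent of $\beta$, and \eqref{eq:flag} holds without the term $C\alpha$. Consequently, the gradient of $\alpha\lambda\sum_tH(\beta_t-b_t(y_t))$ with respect to $y$ has norm at most $C\|\zeta_\beta\|\le Cc_0\alpha$.

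\emph{Step 3: the registers.} With respect to $y_l$, the (sub)gradients of $W(v_l)$, $U(y_l)$ and $h$ all have non-negative inner product with $v_l$. For $W$ this is radial monotonicity. The other two functions are convex and minimized at $p_{j_l}$.

If $V_t<2/3$ for all $t$, then $\|v_t\|<1/\sqrt{48}<1/6$ and we are done. Otherwise let $t$ be the first index with $V_t\ge2/3$. We derive a contradiction in two cases.

Suppose $\Sigma_{t-1}>1/3$. Let $v=(v_1,\dots,v_{t-1},0,\dots,0)$. Locally $\Sigma_{t-1}=32\|v\|^2$, so $\|v\|>1/10$. Using \eqref{eq:back}, Step 2 and $\|\nabla\Gamma\|\le C$, we get
\[
\langle\zeta_y,v/\|v\|\rangle\ge64\alpha\|v\|-C\alpha(c_0+\kappa)>\alpha .
\]
This contradicts $\|\zeta\|\le c_0\alpha$.

Suppose instead $\Sigma_{t-1}\le1/3$. Then no $\Sigma_l$ lies in $(1/3,2/3)$. So $z=\hat e(t,A_t)$, $Dz=0$ and $w^*=e(t,A_t)$. By \eqref{eq:w}, locally $\Gamma=\omega(\|v_t\|^2/16)$. Note that $\|v_t\|\ge1/\sqrt{48}>1/7$, and differentiate in the direction $v_t/\|v_t\|$. If $\|v_t\|\le3$, the derivative of $\Gamma$ is $\|v_t\|/8\ge1/56$. If $\|v_t\|>3$, the derivative of $\Gamma$ is non-negative, and by convexity that of $U$ is at least
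\[
\frac{U(y_t)}{\|v_t\|}\ge\frac{\|v_t\|-2}{2\|v_t\|}\ge\frac16 .
\]
In both situations $\langle\zeta_{y_t},v_t/\|v_t\|\rangle\ge\alpha\kappa/56-Cc_0\alpha>c_0\alpha$, again a contradiction.
\end{proof}

\subsubsection{Scaling}
Let $c>0$ be a small absolute constant, and then take $c_1$ small relative to $c$. Put $m=\lfloor cs\rfloor$ and
\[
(\gamma,q)=\begin{cases}\big(8\epsilon/c_0,\ 16\big)&\text{in the dense variant},\\ \big(G/(4C_0),\ \lfloor d/(2m)\rfloor\big)&\text{in the sparse variant}.\end{cases}
\]
In both variants set
\[
\alpha=\frac{8\epsilon}{c_0\gamma},\qquad M=\Big\lfloor\frac{cK\Delta}{\gamma\epsilon}\Big\rfloor,\qquad N=\Big\lfloor\frac m8\log q\Big\rfloor,\qquad\tilde\mu=\frac\mu\gamma,\qquad r=\frac{C_0\gamma}K .
\]

\emph{The parameters are admissible.} By \eqref{eq:regime} and $K\Delta\le G^2$, we have $\epsilon\le c_1G$ and $s\ge K\Delta/\epsilon^2\ge c_1^{-2}$. Hence $8\epsilon/c_0\le\gamma\le G/(4C_0)$, $\alpha\le1$, $m\ge8$ and $2\le M\le m$. In the sparse variant, $q\ge16d/s\ge16$. Also $\mu^2s\le G^2$ gives $\tilde\mu\sqrt m\le4C_0\sqrt c\le1$ there. In both variants $M\le m\le2^{m/2}\le q^{m/8}$, so $M2^N\le q^{m/4}$.

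\emph{The variables fit in $\R^d$.} We have $N\le s\log d$ and $M\le cK\Delta/\epsilon^2$. By \eqref{eq:regime}, the registers and flags use $(16k+1)M\le33cs$ coordinates. Thus $|I|\le49cs\le s/4$. The total number of coordinates is at most $s/4+d/2\le d$.

\emph{The losses.} Let Alice have $n_A$ nodes. Give each of them the loss
\[
F_i(x)=\gamma r\,\frac n{n_A}f_A(x/r)-\mu\sum_{j\in I}x_j .
\]
Treat Bob's nodes in the same way, with $f_B$. Then $\F(x)=\gamma r\,\Phi(x/r)$. By Lemma \ref{lem:reg}, each $F_i$ is $K$-smooth. Since $\alpha M\gamma^2\le8cK\Delta/c_0$, for small $c$ we have
\[
\F(0)-\F^*\le\frac{2C_0\alpha M\gamma^2}K\le\Delta,\qquad
\|\nabla F_i\|\le C_0\gamma+C_0\sqrt{\alpha M\gamma^2}+\mu\sqrt{|I|}\le\frac G4+\frac G4+\frac G2 .
\]
So the instance belongs to the class in Theorem \ref{th:lower}.

\emph{Decoding.} Assume $A_t\cap B_t=\{j_t\}$ for all $t$. By Markov's inequality, $g=g_{1/K}(\hat x)$ has norm at most $4\epsilon$ with probability at least $15/16$. In that event, let $x^+=\hat x-g/K$. The vector $g-\nabla F(\hat x)+\nabla F(x^+)$ lies in $\partial\F(x^+)=\gamma\,\partial\Phi(x^+/r)$, and its norm is at most $8\epsilon=c_0\alpha\gamma$. So Lemma \ref{lem:stat} applies at $x^+/r$. Moreover $\|\hat x-x^+\|/r\le c_0/2\le1/6$. The codeword nearest to the $t$-th register of $\hat x/r$ is therefore $p_{j_t}$, for every $t$.

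\subsubsection{Reduction from Set Disjointness}
We use the following theorem \cite{ks,razborov}. A protocol with shared randomness that decides whether two subsets of an $N'$-element set are disjoint, with error at most $1/3$ on every input, exchanges $\Omega(N')$ bits in the worst case. We reduce to our search problem by planting and symmetrizing, a technique that goes back to \cite{rw}.

Suppose the optimization protocol exchanges at most $Z$ bits in expectation on every instance. Take a disjointness input on $(M-1)(N-1)$ elements. Split it into blocks $t=2,\dots,M$, each identified with $[N-1]$. In each block, both parties add the element $N$ and apply a shared uniform permutation $\varpi_t$ of $[N]$. This produces sets $A_t,B_t$. The parties run the optimization protocol on the resulting losses with independent randomness, and abort before it exceeds $16Z$ bits. They answer ``disjoint'' exactly when the protocol finishes and its output decodes to $\varpi_t(N)$ for every $t\ge2$.

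If the input sets are disjoint, then $A_t\cap B_t=\{\varpi_t(N)\}$ for all $t\ge2$. By the decoding step and Markov's inequality, the answer is ``disjoint'' with probability at least $7/8$.

If they intersect, then $|A_t\cap B_t|\ge2$ for some fixed $t$. Condition on all the permuted sets and on the randomness of the optimization protocol. Its output is then fixed, while $\varpi_t(N)$ is uniform on $A_t\cap B_t$. So the answer is ``disjoint'' with probability at most $1/2$.

Run this test twice independently, and answer ``disjoint'' only if both runs do. The error is at most $1/4$, and the cost is $32Z+\mathcal O(1)$ bits. Since $MN$ is large for small $c_1$, we obtain $Z=\Omega(MN)$. The dense and sparse variants give, respectively,
\[
Z=\Omega\Big(\frac{sK\Delta}{\epsilon^2}\Big)\qquad\text{and}\qquad Z=\Omega\Big(\frac{sK\Delta}{G\epsilon}\log\frac{2d}s\Big).
\]
Together these give $Z\ge c_2\mathcal B^*$. \qed

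\end{document}
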